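# How Long Must a Soup Seek? Near-Tight Round Bounds for Choosing Backbone Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Soup-like methods serve many user preferences by training backbone models on linear combinations of $n$ rewards and then merging them. Bone Soup showed that the choice of combinations matters, and it makes this choice by a fixed rule. We determine, up to logarithmic factors, how much a better choice of polynomially many combinations can gain in the worst case. We assume nonnegative rewards with maximum one, model training as maximization of the combined reward, and ask for a $1/\alpha$ fraction of the optimal reward at every preference.

Every fixed list of $O(n)$ combinations has $\alpha=\Omega(n)$, whatever the merging rule. If the combinations are chosen in $T$ adaptive rounds and training is exact, the best ratio is $\tilde\Theta(\sqrt n+n/T^{3/2})$. Thus $\tilde\Theta(n^{1/3})$ rounds are necessary and sufficient to reach the optimal ratio $\Theta(\sqrt n)$. The upper bound is attained by a randomized method that trains at most $2n$ backbones. We also determine the trade-off for every relative training error up to $1/2$. At constant error it becomes $\tilde\Theta(\sqrt n+n/T)$.

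## 1 Introduction

Users weigh objectives such as factuality, relevance and harmlessness differently, and a provider cannot train a model for each of them. Model merging avoids this cost. Rewarded Soup (Ramé et al., 2023) trains one specialist per reward and interpolates the specialists at test time.

Bone Soup (Xie et al., 2025) adds a *seeking* stage, in which each backbone is trained on a mixture of rewards. Its authors pose seeking as an optimization over the matrix $B$ of mixture weights. They then restrict $B$ to a circulant family and pick among three members by pilot runs. For two isotropic quadratic rewards with different curvatures, they prove that this beats Rewarded Soup on most preferences. They test up to three objectives and expect the method to scale further.

This leaves a question: *how much is lost by fixing the backbone rewards in advance, and how much seeking is needed to recover it?* Backbones can be trained in parallel, so we measure seeking by its number of sequential rounds.

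We answer the question for worst-case nonnegative, normalized rewards, with training modeled as maximization of the backbone reward. Our contributions are these:

- **Fixed matrices gain at most a constant factor.** The specialists already guarantee a $1/n$ fraction of the optimal reward. No fixed list of $O(n)$ backbone rewards guarantees more than $O(1/n)$. For a range of the circulant matrices we find the exact leading constant.
- **A lower bound for every seeking strategy.** With $T$ rounds, polynomially many exactly trained backbones and any merging rule, the loss is a factor $\tilde\Omega(\sqrt n+n/T^{3/2})$.
- **A matching method.** Drawing backbone rewards from a Dirichlet distribution on the neglected objectives attains this bound, up to logarithms, with $2n$ backbones. Both bounds extend to inexact training and still match.

## 2 Problem Formulation and Analyses

### 2.1 Problem Formulation

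An **instance** consists of a set $\Theta$ of models, an initial model $\theta_{\rm sft}$, and rewards $r=(r_1,\dots,r_n):\Theta\to[0,1]^n$. We assume $n\ge2$, that $r(\Theta)$ is compact, and that $\max_\theta r_i(\theta)=1$ for each $i$. A preference $\mu$ in the simplex $\Delta_n$ has **testing reward** $g_\mu(\theta)=\mu^\top r(\theta)$. For $w\in\mathbb R_+^n$, put
$$\operatorname{opt}(w)=\max_{\theta\in\Theta}w^\top r(\theta).$$
This function is convex, nondecreasing and positively homogeneous. For a vector $x$ and a set $A\subseteq[n]$, write $x(A)=\sum_{i\in A}x_i$, and let $x_A$ be $x$ with its entries outside $A$ set to zero.

A **trainer with error** $\gamma\in[0,1/2]$ maps each combination weight $w\in\Delta_n$ to a backbone whose reward vector $x^w$ is measurable in $w$ and satisfies
$$w^\top x^w\ge(1-\gamma)\operatorname{opt}(w).$$
Training is *exact* if $\gamma=0$. Unnormalized weights are rescaled to $\Delta_n$ before training.

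A **seek-and-soup method** trains at most $m$ backbones in $T$ rounds. The weights in a round may depend on random coins and on all observations from earlier rounds. The method observes the trained parameters. It may evaluate $r$ on the backbones, and on any linear merge of them and $\theta_{\rm sft}$ that lies in $\Theta$.

The method then outputs a **merging rule** $\mathcal M:\Delta_n\to\Theta$, which may be any function of its observations. Negative coefficients, layer-wise coefficients and extrapolation are all allowed, provided the result is a model in $\Theta$.

The method **guarantees ratio** $\alpha$ if, for every instance and every trainer with error $\gamma$, with probability at least $3/4$,
$$g_\mu(\mathcal M(\mu))\ge\operatorname{opt}(\mu)/\alpha\qquad\text{for all }\mu\in\Delta_n .$$
We write $V(\mu)$ for the largest testing reward among the trained backbones.

### 2.2 Problem Analyses

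The exactly trained specialists guarantee ratio $n$, because $V(\mu)\ge\|\mu\|_\infty\ge1/n$. The following example shows why mixing rewards need not help much.

**Example 1.** *Take $n=100$ and a set $D$ of 60 objectives. A model is a distribution over responses. One response scores $1/2$ on every objective. For each $i$, another response scores $1$ on $D\cup\{i\}$ and $0$ elsewhere.*

*Any weight with an entry above $1/2$ prefers a response of the second kind, and so does the uniform weight. A user who cares equally about the 40 objectives outside $D$ gets at most $1/40$ from any mixture of these backbones, although $1/2$ is available. A second round repairs this: once $D$ is known, training on its complement finds the balanced response.*

Our first theorem shows that every fixed matrix has such a blind spot. Recall that Bone Soup uses the weights
$$w_i=\xi e_i+(1-\xi)\tfrac1n\mathbf 1,\qquad \xi=\frac{\beta n-1}{n-1},$$
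whose dominant entry is $\beta$. The specialists correspond to $\beta=1$.

**Theorem 1.** *Let training be exact.*

*(a) Suppose a method takes all its weights from a fixed list of $m\ge n$ vectors. If it guarantees ratio $\alpha$, then $\alpha=\Omega\big(n/\ln(2m/n)\big)$.*

*(b) Suppose $(\sqrt5-1)/2\le\xi\le1$. With the $n$ Bone Soup backbones, selecting the best backbone guarantees ratio $\beta n+1$, and no merging rule guarantees a ratio below $\beta n$.*

*Proof.* See Appendix A.3.

Part (b) covers $\beta=0.7$ and $\beta=0.8$ when $n\ge5$. Mixed backbones therefore do improve on the specialists, by a factor tending to $1/\beta$. Part (a) shows that only a constant factor is available from fixed matrices. Taking $m=3n$, it also covers the pilot search over $\beta$, even if every pilot is trained to completion.

To defeat adaptive methods, we replace the single decoy $D$ by a chain of decoys, each of which hides the next. Define
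$$\Phi=n\cdot\min\Big\{\frac1T,\ \frac{\gamma+1/T}{\sqrt T}\Big\}.$$

**Theorem 2.** *Let $T\ge1$, $m\ge n$ and $\gamma\in[0,1/2]$. If a method with $T$ rounds and $m$ backbones guarantees ratio $\alpha$, then*
$$\alpha=\Omega\Big(\frac{\sqrt n\,\ln n+\Phi}{\ln m}\Big),$$
*with an absolute constant. This holds even if $\Theta$ is a simplex and the rewards are linear.*

*Proof.* See Appendix A.4.

The $\sqrt n$ term comes from a standard set system. The new term is $\Phi$.

## 3 Dirichlet Seeking: A Matching Approach

### 3.1 Approach Overview

The method tracks a set $U$ of neglected objectives. In each round it trains a batch of backbones on random weights supported on $U$. It then retires the objectives that these backbones serve well.

Most rounds retire only $O(n/T)$ objectives. Slightly discounting so few coordinates barely changes the distribution of the weights. The batch therefore also tests what training would have found under the discount. If it finds nothing more, the optimal reward on the remaining objectives must have dropped by a definite factor.

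### 3.2 Seeking the Backbone Models

The first round includes the $n$ specialists, trained on $e_1,\dots,e_n$. We maintain a vector $s$, initially zero, and the set $U=\{i:s_i<1\}$. Given a threshold $k$, we **absorb** a backbone with reward vector $x$ as follows:

> While $x(U)>k$, add $x$ to $s$ and update $U$.

The method stops if $U$ becomes empty. It uses one of two schedules.

**Greedy schedule.** Let $T'=\min\{T,\lceil\sqrt n\rceil\}$ and $k=2n/T'$. In each of $T'$ rounds, train one backbone on $\mathbf 1_U$ and absorb it.

**Dirichlet schedule.** Set
$$\ell=\ln(2T),\quad \varepsilon=4\gamma+\frac{24\ell}{T},\quad p=\frac{T}{8n\varepsilon^2},\quad L=2p+6\ell,\quad k=2^{20}\sqrt{\frac{np}{L}}. \tag{1}$$
This schedule applies when $T\le\sqrt n$ and $\varepsilon\le1/2$. In each round, draw $N=\lfloor n/T\rfloor$ independent weights from the Dirichlet distribution on $U$ with all parameters equal to $p$. Train the $N$ backbones in parallel, then absorb them in the order drawn.

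We use whichever applicable schedule has the smaller bound in Appendix A.5. This choice depends only on $n$, $T$ and $\gamma$.

### 3.3 Determining the Merging Coefficients

For general rewards, $\mathcal M(\mu)$ is the backbone with the largest testing reward.

If $\Theta$ is convex and the rewards are concave, only $n+1$ models need to be stored. Let $\bar\theta$ be the average of the absorbed backbones, counted once per addition. Let $\theta_{i(\mu)}$ be the specialist for a largest entry of $\mu$. We use
$$\mathcal M(\mu)=\tfrac12\bar\theta+\tfrac12\theta_{i(\mu)}, \tag{2}$$
or the specialist alone if nothing was added.

## 4 Results

**Theorem 3.** *For all $T\ge1$ and $\gamma\in[0,1/2]$, the method of Section 3 uses at most $T$ rounds and $2n$ backbones, and guarantees ratio*
$$O\big(\sqrt n+\Phi\,\ln^{3/2}(2T)\big),$$
*with an absolute constant. For concave rewards on a convex set, rule (2) has the same guarantee up to a factor of two.*

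*Proof.* See Appendix A.5.

For every budget $2n\le m\le n^{O(1)}$, Theorems 2 and 3 determine the best ratio up to logarithmic factors:

| Training error | Best ratio after $T$ rounds |
|---|---|
| $\gamma\le 1/T$ | $\sqrt n+n/T^{3/2}$ |
| $1/T\le\gamma\le1/\sqrt T$ | $\sqrt n+\gamma n/\sqrt T$ |
| $1/\sqrt T\le\gamma\le 1/2$ | $\sqrt n+n/T$ |

**More backbones cannot replace rounds.** Raising the budget from $2n$ to any polynomial improves the ratio by at most a polylogarithmic factor.

**Exact training needs about $n^{1/3}$ rounds.** To reach ratio $O(\sqrt n)$, $\Omega(n^{1/3}/\ln^{2/3}n)$ rounds are necessary and $O(n^{1/3}\ln n)$ suffice.

**Coarse training needs about $n^{1/2}$ rounds.** For constant $\gamma>0$, reaching that ratio requires $\Omega(\sqrt n/\ln n)$ rounds, and the greedy schedule does it in $\lceil\sqrt n\rceil$.

## 5 Related Work

Our results connect model merging with policy portfolios, sketches of valuation functions, and parallel oracle complexity. Appendix A.1 discusses these areas and identifies the ideas that we borrow from them.

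## 6 Conclusions

For worst-case nonnegative rewards, a fixed backbone matrix improves on the specialists by at most a constant factor. Adaptive seeking improves on them by a factor of order $\sqrt n$, which is optimal for polynomially many backbones. Up to logarithms, the share of this gain that a method can obtain depends only on its number of rounds and its training accuracy.

## 7 Limitations

(1) The lower bounds are worst-case statements for large $n$, and their instances have very many responses. They do not conflict with the theorem or the experiments of Xie et al. (2025).

(2) A KL constraint can be built into $\Theta$, but we do not model a KL penalty. If the penalized objective is maximized exactly over all policies, merging log-probabilities is exact (Shi et al., 2024), and our lower bounds do not apply.

(3) The restriction to linear backbone rewards is essential. For concave rewards on a convex set, a maximizer of $\sum_i\ln r_i$ has a reward vector $x$ with $\sum_i y_i/x_i\le n$ for all $y\in r(\Theta)$. Since $y_i\le\frac{\sqrt n}2x_i+\frac{y_i}{2\sqrt n\,x_i}$, this model and the exact specialists give ratio $\sqrt n$ in one round.

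(4) The upper bound in Theorem 1(b) concerns Bone Soup's backbones. We do not claim it for the coefficients $B^{-1}\mu$.

(5) A logarithmic gap remains, the constants are large, and we report no experiments.

## A Appendix

### A.1 Related Work

**Choosing training weights.** Mossalam et al. (2016) choose scalarization weights sequentially. Daskalakis et al. (2016) analyze the number of optimization calls for two objectives. S. Kim et al. (2026) update training mixtures over several rounds of merging.

The closest alignment result is PALM (C. W. Kim et al., 2026). It uses a similar training oracle to build a near-optimal portfolio by sequential search, with a size bound exponential in $n$. Non-adaptive Dirichlet weights appear there as a baseline. We instead fix a polynomial budget and count rounds. We know of no earlier trade-off between rounds and ratio for this problem.

**Sketching valuations.** The set function $A\mapsto\operatorname{opt}(\mathbf 1_A)$ is a maximum of additive functions. Up to logarithms, $\sqrt n$ is the known ratio for succinct approximations of such functions (Balcan et al., 2012; Badanidiyuru et al., 2012), following Goemans et al. (2009).

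Cohavi and Dobzinski (2014) reach this ratio with singletons and a greedy loop of $\tilde O(\sqrt n)$ sequential steps. Our absorption step and greedy schedule are a fractional version of their idea. The Dirichlet schedule reduces the rounds to $\tilde O(n^{1/3})$ in our oracle model. The polynomial set system in Appendix A.4 is that of Nisan and Wigderson (1994).

**Parallel oracle complexity.** Graded random pieces that are revealed one per round go back to Karp et al. (1988) and Nemirovski (1994), where the exponent $1/3$ also appears. See also Diakonikolas and Guzmán (2018) and Bubeck et al. (2019). Random perturbation as a means of parallel optimization is used by Duchi et al. (2012).

We borrow both ideas. Those works look for one solution through independence or first-order queries. Here the oracle returns maximizers, and the returned points must serve all preferences at once.

### A.2 A Reduction from Merging to Selection

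A **menu** is a finite family of *outcomes* $(y_o)_{o\in O}$ in $[0,1]^n$, with maximum one in each coordinate, together with a *selector*. The selector assigns to each $w\in\Delta_n$ an outcome of value at least $(1-\gamma)\max_o w^\top y_o$.

A menu and an injection $\iota:O\to[Z]$ define an instance. The set $\Theta$ consists of the distributions on responses $\{0,1,\dots,Z\}$, and
$$r(\theta)=\sum_{o\in O}\theta_{\iota(o)}\,y_o .$$
The model $\theta_{\rm sft}$ is the point mass at $0$. The trainer returns the point mass at the position of the selected outcome. Since $r$ is linear and $r(\theta_{\rm sft})=0$, evaluating linear merges reveals nothing beyond the backbones' reward vectors.

**Lemma 1.** *Fix $\delta>0$ and $Z\ge m+100|O|/\delta$. Draw a random menu with index set $O$, and independently a uniform injection $\iota$. Let $\mu$ be determined by the menu and the returned outcomes. Then for any method, with probability at least $0.99$,*
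$$g_\mu(\mathcal M(\mu))\le V(\mu)+\delta.$$

*Proof.* Condition on the menu, the method's coins, the sequence of returned outcomes and their positions. This determines $\mathcal M(\mu)$, and it constrains $\iota$ only on the returned outcomes. Each other outcome has a uniform position among at least $Z-m$ free ones.

The expected mass that $\mathcal M(\mu)$ puts on unreturned outcomes is therefore at most $|O|/(Z-m)\le\delta/100$. By Markov's inequality this mass is at most $\delta$ with probability at least $0.99$. The rest of the mass earns at most $V(\mu)$. ∎

If a method fails with probability above $1/4$ on a random instance, it does so on some fixed instance. It thus suffices to construct menus on which $V(\mu)$ is small.

### A.3 The Proof of Theorem 1

**Part (a).** Let $K=\lceil8\ln(72m/n)\rceil$. We may assume $K\le n$, since otherwise the claim follows from $\alpha\ge1$. Let $S_0$ contain each objective independently with probability $1/4$.

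For a listed weight $w$, let $A_j(w)$ index its $j$ largest entries, with ties broken by index. Let $j(w)$ be the least $j\ge K$ such that $w(S_0\setminus A_j(w))<1/2$.

The entries outside $A_j(w)$ are at most $1/j$, so their squares sum to at most $1/j$. Hoeffding's inequality gives $\Pr[j(w)>j]\le e^{-j/8}$ for $j\ge K$. Hence
$$\mathbb E[j(w)-K]\le 9e^{-K/8}\le \frac n{8m}.$$

Form $S$ by deleting $A_{j(w)}(w)\setminus A_K(w)$ from $S_0$, for every listed $w$. Then $\mathbb E|S|\ge n/8$, so we can fix a realization with $|S|\ge n/8$. Every listed weight satisfies $w(S\setminus A_K(w))<1/2$.

The menu consists of $\frac12\mathbf 1$ and the indicators of $([n]\setminus S)\cup A$ for $|A|\le K$, with any exact selector. For a listed $w$, the choice $A=A_K(w)$ has value above $1/2$. So $\frac12\mathbf 1$ is never returned.

For $\mu$ uniform on $S$, we have $V(\mu)\le K/|S|$ and $\operatorname{opt}(\mu)\ge1/2$. Lemma 1 with $\delta=1/n$ gives $\alpha\ge n/(16(K+1))$.

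**Part (b), lower bound.** Take the menu $e_1,\dots,e_n,\beta\mathbf 1$, with an exact selector that returns $e_i$ for $w_i$. At the uniform preference, $V=1/n$ and $\operatorname{opt}=\beta$. Apply Lemma 1 and let $\delta\to0$.

**Part (b), upper bound.** Put $\kappa=(1-\xi)/\xi$. Then $\xi=1/(1+\kappa)$, and the hypothesis says $\kappa+\kappa^2\le1$, or equivalently $\kappa\le\xi$.

Backbone $i$ maximizes $y_i+\kappa\bar y$ over $y\in r(\Theta)$, where $\bar y$ is the mean entry of $y$. Let $b_i$ be its reward on objective $i$. Let $x$ be the backbone reward vector with the largest mean, and put $d=\bar x$.

Fix $y\in r(\Theta)$ and put $Y=\frac1n\sum_i(1-x_i)y_i\le\bar y$. Comparing backbone $i$ with a maximizer of $r_i$, and then with $y$, gives
$$b_i\ge1-\kappa d>0,\qquad b_i\ge y_i+\kappa(Y-d). \tag{3}$$
Since $y_i\le x_i+(1-x_i)y_i$ and $\mu_ib_i\le V(\mu)$,
$$\mu^\top y\le(1+nQ)V(\mu),\qquad Q=\frac1n\sum_i\frac{(1-x_i)y_i}{b_i}.$$
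As $\xi\le\beta$, it suffices to show $Q\le\xi$. If $d=1$, then $Q=0$. Otherwise there are three cases.

*Case 1: $Y\le\xi(1-\kappa d)$.* The first bound in (3) gives $Q\le Y/(1-\kappa d)\le\xi$. This case always holds when $\kappa=0$.

*Case 2: $Y>\xi(1-\kappa d)$ and $Y>d$.* Use the second bound in (3). Apply Jensen's inequality to the concave function $t\mapsto t/(t+\kappa(Y-d))$, with weights $(1-x_i)/(n(1-d))$. This gives
$$Q\le\frac{(1-d)Y}{Y+\kappa(1-d)(Y-d)}.$$
The right side is at most $1/(1+\kappa)$ whenever $Y\ge\kappa(1-d)$. That condition holds because $Y>\xi(1-\kappa d)\ge\kappa(1-d)$.

*Case 3: $\xi(1-\kappa d)<Y\le d$.* By (3),
$$\frac{y_i}{b_i}\le1+\frac{\kappa(d-Y)}{1-\kappa d}=\frac{1-\kappa Y}{1-\kappa d}\le\frac{\xi(1+\kappa^2d)}{1-\kappa d}.$$
Also $(1-d)(1+\kappa^2d)\le1-(1-\kappa^2)d\le1-\kappa d$. Hence $Q\le\xi$. ∎

### A.4 The Proof of Theorem 2

We prove the two terms separately. Since $\alpha\ge1$, we may skip any case in which a term is bounded by an absolute constant.

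#### A.4.1 The term $\sqrt n\ln n/\ln m$

Assume $n\ge4$. Choose a prime $q\in[\sqrt n/2,\sqrt n]$ and let $d=\lceil\ln m/\ln q\rceil$. We show $\alpha\ge q/(d+1)$, which has the required order. We may assume $d<q$.

Identify $q^2$ of the objectives with $\mathbb F_q^2$. The menu consists of $e_1,\dots,e_n$ and the indicators of the graphs of all polynomials of degree at most $d$, with any exact selector.

There are $q^{d+1}>m$ graphs, so some graph is never returned. Let $\mu$ be uniform on the first such graph. Distinct graphs share at most $d$ points, so $V(\mu)\le d/q$, while $\operatorname{opt}(\mu)=1$. Apply Lemma 1 with $\delta=1/q$.

#### A.4.2 The term $\Phi/\ln m$

Assume $T\le n$, and set
$$\eta=\frac{\gamma+1/T}{12},\quad \sigma=\frac{\Phi}{100n},\quad a=2\sigma T,\quad \Lambda=\ln(100mT),\quad k=\Big\lceil\frac\Lambda\sigma\Big\rceil .$$
Then $\Lambda=O(\ln m)$. We may assume $\sigma n\ge100\Lambda$, so that $k\le n$. The definition of $\Phi$ gives $a\le1/50$ and $a\sigma\le288\eta^2/10^4$. Therefore
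$$\eta\le\frac18,\qquad \frac aT\le\frac\eta4,\qquad \frac{a\Lambda}k\le\frac{\eta^2}8,\qquad k\ge2\Lambda,\qquad \sigma k\le2\Lambda. \tag{4}$$

We use Bernstein's inequality in the following form. If $X$ is a sum of independent variables in $[0,b]$, then
$$|X-\mathbb EX|\le\sqrt{2b\Lambda\,\mathbb EX}+b\Lambda,\qquad X\le2\,\mathbb EX+2b\Lambda, \tag{5}$$
except with probability at most $2e^{-\Lambda}$ and $e^{-\Lambda}$, respectively.

**Step 1: The outcomes.** Let $R_1=[n]$. For $j=1,\dots,T$, put each element of $R_j$ into the block $D_j$ independently with probability $1/(2T-j+1)$, and set $R_{j+1}=R_j\setminus D_j$. Then put each element of $R_{T+1}$ into $S$ independently with probability $\sigma$.

Let $c_j=e^{-(j-1)/T}$. For each $j\in[T]$ and each $A\subseteq[n]$ with $|A|\le k$, the menu contains the decoy
$$y_{j,A}=c_j\big(\mathbf 1_A+a\mathbf 1_{D_j\setminus A}\big).$$
It also contains the hidden outcome $y_*=\mathbf 1_S/10$. Every coordinate has maximum one, since $c_1=1$.

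**Step 2: Typical blocks.** Fix $w\in\Delta_n$. Let $A_0$ index its $k$ largest entries, with ties broken by index. Put
$$\tau=w(A_0),\qquad v=\min_{i\in A_0}w_i\le\tau/k,\qquad \tilde w_i=\min\{w_i,v\}.$$
Define $F_j$ by $c_jF_j=\max_Aw^\top y_{j,A}$, and let
$$X_j=\tau+a\tilde w(D_j),\qquad Y_j=av\,|D_j\cap A_0|,\qquad E_j=\tau+\frac{a\tilde w(R_j)}{2T-j+1}.$$
The last definition also applies to $j=T+1$. We have
$$X_j-Y_j\le F_j\le X_j. \tag{6}$$
The lower bound is the choice $A=A_0$. For the upper bound, note that $w-\tilde w$ has total mass $\tau-kv$, and that $\tilde w(A)\le kv$ for every allowed $A$.

Call $D_j$ *typical for $w$* if $|X_j-E_j|\le\eta E_j$ and $Y_j\le\eta E_j$. This property depends only on $w$ and $D_1,\dots,D_j$. Call $S$ *typical for $w$* if $\tilde w(S)\le E_{T+1}$.

**Lemma 2.** *Fix $w$. Given $D_1,\dots,D_{j-1}$, the block $D_j$ is atypical with probability at most $3e^{-\Lambda}$. Given all the blocks, $S$ is atypical with probability at most $e^{-\Lambda}$.*

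*Proof.* Both $X_j-\tau$ and $Y_j$ are sums of independent terms in $[0,av]$, and $av\Lambda\le\eta^2E_j/8$ by (4). Their means are $E_j-\tau$ and at most $a\tau/T\le\eta E_j/4$, respectively. So (5) gives
$$|X_j-E_j|\le(\eta/2+\eta^2/8)E_j,\qquad Y_j\le(\eta/2+\eta^2/4)E_j .$$
For $S$, (5) gives $\tilde w(S)\le2\sigma\tilde w(R_{T+1})+2v\Lambda$. This is at most $E_{T+1}$, since $2\sigma=a/T$ and $k\ge2\Lambda$. ∎

**Lemma 3.** *Let $t\in[T]$. If $D_t,\dots,D_T$ and $S$ are typical for $w$, then $\max_{j\le t}c_jF_j\ge(1-\gamma)\operatorname{opt}(w)$.*

*Proof.* The definitions give
$$E_{j+1}=E_j+\frac{E_j-X_j}{2T-j}.$$
Hence $E_j\le e^\eta E_t$ for $t\le j\le T+1$. By (6), $F_t\ge(1-2\eta)E_t\ge e^{-3\eta}E_t$.

For $t<j\le T$, it follows that $F_j\le(1+\eta)E_j\le e^{5\eta}F_t$, and so
$$c_jF_j\le e^{5\eta-1/T}c_tF_t\le e^\gamma c_tF_t .$$
For the hidden outcome,
$$w^\top y_*\le\frac{\tau+\tilde w(S)}{10}\le\frac{E_{T+1}}5\le\frac{e^{1/2}}5F_t\le e^{-1}F_t\le c_tF_t .$$
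The claim follows because $(1-\gamma)e^\gamma\le1$. ∎

**Step 3: The selector.** Break all ties by a fixed order on the outcome indices. If $D_T$ and $S$ are typical for $w$, let $t(w)$ be the least $t$ for which $D_t,\dots,D_T$ are all typical. Select the best decoy $y_{j,A}$ with $j\le t(w)$. Otherwise select the best outcome overall.

By Lemma 3 this selector has error $\gamma$. It does not depend on the method or on the round.

**Step 4: Each round reveals at most one block.** Fix the method's coins and the injection $\iota$. Consider an *idealized run* that answers a weight $w$ in round $t$ as follows. It finds the least $t'\in[t]$ for which $D_{t'},\dots,D_{t-1}$ are all typical for $w$. It then returns the best decoy with $j\le t'$.

By induction, the observations through round $t$ of this run depend only on $D_1,\dots,D_t$. So the weights of rounds $1,\dots,j$ are fixed given $D_1,\dots,D_{j-1}$. The whole run is fixed given all the blocks.

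By Lemma 2, (4), (5) and a union bound, both of the following hold except with probability at most $(3T+2)me^{-\Lambda}\le0.05$:

- For each weight in each round $t$, the sets $D_t,\dots,D_T$ and $S$ are typical.
- Each returned decoy $y_{j,A}$ satisfies $|A\cap S|\le2\sigma k+2\Lambda\le6\Lambda$.

On this event $t'=t(w)$ for every weight of the idealized run. By induction on the rounds, the real run coincides with it.

**Step 5: The neglected user.** Each objective lies in $R_{T+1}$ with probability $1/2$, so $|S|$ is binomial with mean $\sigma n/2$. By the Chernoff bound, $|S|\ge\sigma n/4$ except with probability at most $e^{-\sigma n/16}\le0.01$.

Let $\mu$ be uniform on $S$, or $e_1$ if $S$ is empty. The set $S$ is disjoint from every block. On the events above,
$$V(\mu)\le6\Lambda/|S|,\qquad \operatorname{opt}(\mu)\ge1/10 .$$
Apply Lemma 1 with $\delta=1/n$. With probability at least $0.93$,
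$$g_\mu(\mathcal M(\mu))\le\frac{7\Lambda}{|S|}\le\frac{280\Lambda}{\sigma n}\operatorname{opt}(\mu).$$
Hence $\alpha\ge\Phi/(28000\Lambda)$. ∎

### A.5 The Proof of Theorem 3

Both schedules train at most $n$ backbones besides the specialists.

#### A.5.1 Absorption and the greedy schedule

**Lemma 4.** *Absorption makes fewer than $2n/k$ additions in total. For the final set $U$ and every $\mu$,*
$$\operatorname{opt}(\mu)\le\Big(\frac{2n}k+2\operatorname{opt}(\mathbf 1_U)\Big)V(\mu).$$
*For concave rewards on a convex set, the same bound holds with $V(\mu)$ replaced by twice the testing reward of rule (2).*

*Proof.* Each addition increases $\sum_i\min\{s_i,2\}$ by more than $k$. So the number $J$ of additions is below $2n/k$.

Outside $U$ we have $r_i(\theta)\le1\le s_i$. Therefore
$$\operatorname{opt}(\mu)\le\mu^\top s+\|\mu\|_\infty\operatorname{opt}(\mathbf 1_U).$$
Now $\mu^\top s\le JV(\mu)$, and the specialists give $\|\mu\|_\infty\le2g_\mu(\theta_{i(\mu)})\le2V(\mu)$.

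In the concave case with $J>0$, we have $\mu^\top s\le Jg_\mu(\bar\theta)$. By concavity and nonnegativity, rule (2) earns at least half of each of $g_\mu(\bar\theta)$ and $g_\mu(\theta_{i(\mu)})$. If $J=0$, the specialist suffices. ∎

The greedy schedule makes fewer than $T'$ additions. So either $U$ becomes empty, or some round makes no addition. In that round $(1-\gamma)\operatorname{opt}(\mathbf 1_U)\le k$. Since $U$ only shrinks, Lemma 4 gives ratio at most
$$T'+8n/T'=O(\sqrt n+n/T). \tag{7}$$

#### A.5.2 A smoothed potential

Now assume $T\le\sqrt n$ and $\varepsilon\le1/2$, with the parameters in (1). Since $\varepsilon\ge1/T$ and $\ell\le T$,
$$np\le T^3,\qquad \frac L{np}=\frac2n+\frac{48\ell\varepsilon^2}T\le16,\qquad k\ge2^{18}. \tag{8}$$

Let $z$ have independent Gamma entries with shape $p$ and scale one. After normalization, $z_U$ has the Dirichlet distribution used by the method. Define
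$$f(U)=\mathbb E\operatorname{opt}(z_U).$$
This potential is nondecreasing in $U$.

**Lemma 5.** *For every $U\subseteq[n]$,*
$$p\operatorname{opt}(\mathbf 1_U)\le f(U)\le np,\qquad \mathbb E\|z\|_\infty\le L,\qquad \mathbb E\big[\operatorname{opt}(z_U)^2\big]\le f(U)^2+f(U).$$

*Proof.* The first claim follows from Jensen's inequality and $\operatorname{opt}(w)\le\|w\|_1$.

For the second, use $e^{\|z\|_\infty/2}\le1+\sum_i(e^{z_i/2}-1)$. The right side has mean $1+n(2^p-1)\le2^p(1+np)$. By Jensen's inequality and (8),
$$\mathbb E\|z\|_\infty\le2p+2\ln(1+T^3)\le L.$$

The third claim uses a classical variance bound (Cacoullos, 1982). For one Gamma variable $\zeta$ and a Lipschitz function $F$, Cauchy–Schwarz and integration by parts give
$$\operatorname{Var}F(\zeta)\le\mathbb E\big[(F(\zeta)-F(p))^2\big]\le\mathbb E\Big[(\zeta-p)\int_p^\zeta F'(t)^2\,dt\Big]=\mathbb E\big[\zeta F'(\zeta)^2\big].$$
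Tensorization of variance then gives $\operatorname{Var}F(z)\le\mathbb E\sum_iz_i(\partial_iF)^2$.

Take $F(z)=\operatorname{opt}(z_U)$. Almost everywhere, $0\le\partial_iF\le1$, and $\sum_iz_i\partial_iF=F$ by homogeneity. So $\operatorname{Var}F\le\mathbb EF$. ∎

#### A.5.3 Progress in one round

**Lemma 6.** *Fix $U'\subseteq U$ with $f(U')\ge4kL$. Suppose that*
$$|U\setminus U'|\le4n/T\qquad\text{and}\qquad\Pr\big[x^{z_U}(U')>k\big]\le2^{-12}.$$
*Then $f(U')\le(1-\varepsilon/4)f(U)$.*

*Proof.* Put $H=U\setminus U'$ and $f'=f(U')$, and note that $f'\ge1$. Consider the discounted weight
$$w=(1-\varepsilon)z_H+z_{U'} .$$

For one coordinate and $\lambda=1-\varepsilon$, the likelihood ratio of $\lambda z_i$ with respect to $z_i$ has second moment
$$\frac{\lambda^{-2p}}{\Gamma(p)}\int_0^\infty t^{p-1}e^{-(2/\lambda-1)t}\,dt=(1-\varepsilon^2)^{-p}.$$
The likelihood ratio of $w$ with respect to $z_U$ thus has second moment
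$$(1-\varepsilon^2)^{-p|H|}\le e^{2\varepsilon^2p|H|}\le e<4 .$$
By Cauchy–Schwarz, the event $\mathcal E=\{x^w(U')>k\}$ has probability at most $2\cdot2^{-6}=1/32$.

Outside $\mathcal E$ we have $z_{U'}^\top x^w\le k\|z\|_\infty$. On $\mathcal E$ we use $z_{U'}^\top x^w\le\operatorname{opt}(z_{U'})$. Lemma 5 and Cauchy–Schwarz give
$$\mathbb E\big[z_{U'}^\top x^w\big]\le kL+\sqrt{\tfrac1{32}\cdot2f'^2}\le f'/2. \tag{9}$$

Finally, $(1-\varepsilon)z_U=w-\varepsilon z_{U'}$, and $w\ge z_{U'}$ entrywise. Hence
$$(1-\varepsilon)\operatorname{opt}(z_U)\ge w^\top x^w-\varepsilon z_{U'}^\top x^w\ge(1-\gamma)\operatorname{opt}(z_{U'})-\varepsilon z_{U'}^\top x^w .$$
Take expectations, and use (9) and $\gamma\le\varepsilon/4$. This gives $(1-\varepsilon)f(U)\ge(1-3\varepsilon/4)f'$. The claim follows from $(1-\varepsilon/4)(1-3\varepsilon/4)\ge1-\varepsilon$. ∎

#### A.5.4 Most rounds make progress

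Let $U_t$ be the set $U$ after round $t$, with $U_0=[n]$. For a fresh sample $z$, define
$$q_t=\Pr_z\big[x^{z_{U_{t-1}}}(U_t)>k\big],$$
with $q_t=0$ if the method has already stopped.

Reveal the samples one at a time, in the order in which they are absorbed. Given the past, a sample of round $t$ causes an addition with probability $\Pr_z[x^{z_{U_{t-1}}}(U)>k]$, where $U$ is the current set. This number is at least $q_t$ on every sample path, because $U\supseteq U_t$.

The expected sum of these conditional probabilities is the expected number of samples that cause an addition. By Lemma 4,
$$\mathbb E\sum_tNq_t\le2n/k .$$
Since $NT\ge n/2$ and $k\ge2^{18}$, we get $\mathbb E\sum_tq_t\le2^{-16}T$. The expected number of rounds with $q_t>2^{-12}$ is therefore at most $T/16$. With probability at least $3/4$, there are at most $T/4$ such rounds. Assume this event holds.

At most $T/4$ rounds retire more than $4n/T$ objectives. So at least $T/2$ rounds satisfy both displayed hypotheses of Lemma 6.

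Suppose that $f(U_T)\ge4kL$. Then $f(U_t)\ge4kL$ for all $t$, and Lemma 6 applies in each of those rounds. It gives
$$f(U_T)\le np\,(1-\varepsilon/4)^{T/2}\le T^3e^{-3\ell}<1,$$
which is a contradiction. Hence $f(U_T)<4kL$, and Lemma 5 gives $\operatorname{opt}(\mathbf 1_{U_T})\le4kL/p$.

By Lemma 4, for all preferences at once, the ratio is at most
$$\frac{2n}k+\frac{8kL}p=O\Big(\sqrt{\frac{nL}p}\Big)=O\Big(\sqrt n+\varepsilon n\sqrt{\frac\ell T}\Big). \tag{10}$$

If $T>\sqrt n$ or $\varepsilon>1/2$, the greedy bound (7) is already at most a constant times the right side of (10). In all cases the better schedule therefore has ratio
$$O\Big(\sqrt n+n\min\Big\{\frac1T,\ \varepsilon\sqrt{\frac\ell T}\Big\}\Big).$$
Since $\varepsilon\le24\ell(\gamma+1/T)$ and $\ell\ge\ln2$, this is $O(\sqrt n+\Phi\,\ell^{3/2})$. The statement for rule (2) follows from the last part of Lemma 4. ∎
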